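# SHAPE HESSIANS FOR A STOKES FREE SURFACE PROBLEM: WELL-POSEDNESS AND LOSS OF DERIVATIVES AT STAGNATION POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasumba computed the shape gradients of three cost functionals for a planar Stokes free surface problem. He left open their algebraic well-posedness and the extension to surface tension. We treat both questions for smooth free surfaces that do not meet the fixed boundary. The shape gradients, and the shape Hessians at solutions, are obtained in every dimension. Up to a finite-dimensional kernel, each formulation is well-posed if and only if surface tension is present, or the flow is planar and has no stagnation point on the free surface. In the plane without surface tension, the Hessians lose exactly one derivative if stagnation points exist and all are simple. If one is degenerate, they lose exactly two, provided that the normal force is nonzero at stagnation points of order above two and, for one functional, that the simple ones are finite in number. The planar results follow from a two-sided weighted estimate.

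*Key words and phrases.* Free surface flow, Shape optimization, Shape Hessian, Stagnation point.

## 1. Introduction

The free surface of a steady viscous flow carries one boundary condition more than the flow equations can accommodate. The surface can therefore be computed by minimizing the defect in one condition over a class of domains. A descent method needs only the shape gradient of this defect. Whether a small defect implies a small error in the surface is a question about the shape Hessian.

For planar Stokes flow without surface tension, Kasumba [15] proposed an energy gap functional $J_1$ of Kohn–Vogelius type, a normal velocity functional $J_2$, and a normal stress functional $J_3$. His main results are their shape differentiability and the formulas for their gradients. His computations suggested that $J_3$ might be algebraically ill-posed, and he asked for an analytical study of this property and for an extension to surface tension. Bouchon, Peichl, Sayeh and Touzani [3] gave a first-order analysis of a Kohn–Vogelius functional for a Stokes free boundary problem. Rabago and Notsu [18] did so for a complex Robin formulation in two and three dimensions. We know of no second-order analysis of $J_1,J_2,J_3$.

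Such an analysis is available for the scalar Bernoulli problem. Eppler and Harbrecht showed that Neumann tracking is well-posed under a coercivity criterion [8], whereas Dirichlet tracking and the Kohn–Vogelius functional are algebraically ill-posed [9, 10]. Gong and Liu [12] recovered well-posedness by strengthening the tracking norm. The Stokes obstacle problem is studied in [5].

The existence theory for viscous free surfaces indicates that dimension and surface tension matter. Without surface tension, Leoni and Tice [17] construct planar traveling waves by the implicit function theorem. Abergel and Bailly [1] treat a three-dimensional channel flow by the Nash–Moser theorem. They use the pseudodifferential operator relating normal stress to normal velocity, which is our starting point as well.

We find that, unlike in the Bernoulli problem, well-posedness is decided by the flow and is the same for all three functionals. Let $(s_1,s_2,s_3)=(\frac12,0,1)$. At a smooth solution, the Hessian $Q_j$ of $J_j$ is continuous in the $H^{s_j+1}$ norm of the normal displacement $h$. Our main result, Theorem 5.2, concerns planar flow without surface tension. If $U$ is the tangential surface velocity, then
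$$
Q_j(h)+\|h\|_{H^{s_j-2}}^2\asymp\|Uh\|_{H^{s_j+1}}^2+\|U'h\|_{H^{s_j}}^2+\|h\|_{H^{s_j-1}}^2
$$
holds if and only if an explicit resonance at the double zeros of $U$ is absent. Here we assume that the normal force is nonzero where $U=U'=U''=0$. For $J_2$ with the stress tensor of [15], we also assume that $U$ has finitely many simple zeros. Zeros of infinite order and whole arcs of stagnation points are allowed.

The resulting Sobolev orders of coercivity, modulo lower-order terms, are as follows.

| Situation | Derivatives lost | Orders for $J_1,J_2,J_3$ |
|---|---|---|
| Surface tension, any dimension | $0$ | $\frac32,\ 1,\ 2$ |
| No surface tension, plane, $U$ has no zero | $0$ | $\frac32,\ 1,\ 2$ |
| No surface tension, plane, $U$ has zeros, all simple | $1$ | $\frac12,\ 0,\ 1$ |
| No surface tension, plane, $U$ has a multiple zero, assumptions above | $2$ | $-\frac12,\ -1,\ 0$ (not attained at resonance) |
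| No surface tension, dimension $\ge3$ | at least $1$ | at most $\frac12,\ 0,\ 1$ |

The functionals do differ in a finer respect. For the model of [15] with exactly $m\geq1$ stagnation points, all simple, the Hessian of $J_2$ has at least $m$ independent volume-preserving null directions in $L^2$. This happens even when the Hessians of $J_1$ and $J_3$ are strictly coercive on volume-preserving displacements.

Section 2 states the problem, and Section 3 treats the state equations. Shape derivatives are computed in Section 4, and coercivity is studied in Section 5. Section 6 gives examples, including the first test problem of [15].

## 2. Problem set up

**2.1. Notations.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain of class $C^\infty$. Its boundary is the disjoint union of two nonempty closed sets: the fixed part $\Gamma_D$ and the connected free surface $\Gamma$. Vectors are printed in bold, $D\mathbf v$ is the Jacobian, and $\mathbf n$ is the outward unit normal. We set $\operatorname{div}_\Gamma\mathbf v=\operatorname{div}\mathbf v-D\mathbf v\,\mathbf n\cdot\mathbf n$ and $\kappa=\operatorname{div}_\Gamma\mathbf n$. Divergences of matrices are taken row by row.

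The norm of $H^t(\Gamma)$ is $\|\cdot\|_t$. The norm and inner product of $L^2(\Gamma)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the function being estimated, and $A\asymp B$ if also $B\lesssim A$. The classical pseudodifferential operators of order $t$ on $\Gamma$ form the class $\Psi^t$, and we use their standard calculus [14, Chapter XVIII].

**2.2. State problem.** Fix a viscosity $\alpha>0$, a surface tension $\gamma\ge0$, and $\theta\in\{0,1\}$. Put
$$
\sigma(\mathbf v,q)=\alpha(D\mathbf v+\theta D\mathbf v^t)-qI .
$$
The model of [15] has $d=2$ and $\theta=\gamma=0$. The value $\theta=1$ gives the Cauchy stress. Let $\mathbf f\in C^\infty(\mathbb R^d)^d$ and $\mathbf g\in C^\infty(\Gamma_D)^d$, with $\int_{\Gamma_D}\mathbf g\cdot\mathbf n=0$. The flow satisfies
$$
-\operatorname{div}\sigma(\mathbf u,p)=\mathbf f,\quad \operatorname{div}\mathbf u=0\ \text{ in }\Omega,\qquad \mathbf u=\mathbf g\ \text{ on }\Gamma_D, \tag{1}
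$$
$$
\sigma(\mathbf u,p)\mathbf n=-\gamma\kappa\mathbf n,\quad \mathbf u\cdot\mathbf n=0\ \text{ on }\Gamma. \tag{2}
$$
We call $\Omega$ a *solution* if (1)–(2) can be solved on it.

**2.3. Optimization problem.** On an arbitrary $\Omega$, let $(\mathbf u_N,p_N)$ and $(\mathbf u_D,p_D)$, with stresses $\sigma_N$ and $\sigma_D$, solve (1) together with
$$
\sigma_N\mathbf n=-\gamma\kappa\mathbf n\ \text{ on }\Gamma, \tag{3}
$$
$$
\sigma_D\mathbf n=(\rho-\gamma\kappa)\mathbf n,\quad \mathbf u_D\cdot\mathbf n=0\ \text{ on }\Gamma,\qquad \int_\Gamma\rho=0, \tag{4}
$$
respectively. The scalar function $\rho$ is unknown, so (4) is a slip condition. With $\eta=\mathbf u_N\cdot\mathbf n$, $\mathbf w=\mathbf u_D-\mathbf u_N$ and
$$
a(\mathbf v,\boldsymbol\varphi)=\alpha\int_\Omega(D\mathbf v+\theta D\mathbf v^t):D\boldsymbol\varphi,
$$
the cost functionals are
$$
J_1=\tfrac12a(\mathbf w,\mathbf w),\qquad J_2=\tfrac12\|\eta\|^2,\qquad J_3=\tfrac12\|\rho\|^2 .
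$$

**Remark 2.1.** The slip problem determines $p_D$ only up to a constant, and the condition $\int_\Gamma\rho=0$ selects the constant that minimizes $J_3$. With the normalization $\int_\Omega p_D=0$ of [15], $J_3$ need not vanish at a solution. The functionals $J_1$ and $J_2$ do not depend on this choice.

## 3. Weak formulation and solvability of the state equations

Let $Z=\{\mathbf v\in H^1(\Omega)^d:\mathbf v=0\text{ on }\Gamma_D\}$. Given a traction $\mathbf t$ on $\Gamma$, we seek $(\mathbf v,q)\in Z\times L^2(\Omega)$ such that
$$
a(\mathbf v,\boldsymbol\varphi)-\int_\Omega q\operatorname{div}\boldsymbol\varphi=(\mathbf t,\boldsymbol\varphi)\quad\text{for all }\boldsymbol\varphi\in Z,\qquad \operatorname{div}\mathbf v=0. \tag{5}
$$
The form $a$ is symmetric and coercive on $Z$, and $\operatorname{div}:Z\to L^2(\Omega)$ is onto. Hence (5) is uniquely solvable. Since $\Gamma$ and $\Gamma_D$ are disjoint, elliptic regularity gives the following known result.

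**Lemma 3.1** ([2, 4]). *For every integer $k\ge2$, the map*
$$
(\mathbf v,q)\mapsto\big(-\operatorname{div}\sigma(\mathbf v,q),\ \operatorname{div}\mathbf v,\ \mathbf v|_{\Gamma_D},\ \sigma(\mathbf v,q)\mathbf n|_\Gamma\big)
$$
*is an isomorphism from $H^k(\Omega)^d\times H^{k-1}(\Omega)$ onto $H^{k-2}(\Omega)^d\times H^{k-1}(\Omega)\times H^{k-1/2}(\Gamma_D)^d\times H^{k-3/2}(\Gamma)^d$.*

For the solution of (5) we set $\mathcal N\mathbf t=\mathbf v\cdot\mathbf n|_\Gamma$. This function has mean zero. We also put $K\varphi=\mathcal N(\varphi\mathbf n)$.

**Lemma 3.2.** *The operator $\mathcal N$ belongs to $\Psi^{-1}$ and has principal symbol*
$$
\mathbf t\mapsto\frac{2\,\mathbf t\cdot\mathbf n-i(1-\theta)\,\mathbf t\cdot\xi/|\xi|}{(3+\theta)\alpha|\xi|}. \tag{6}
$$
*The operator $K$ is symmetric, and its kernel consists of the constants. For every $t$ it is an isomorphism between the mean-zero subspaces of $H^{t-1}(\Gamma)$ and $H^t(\Gamma)$. For $\varphi$ of mean zero, $(K^{-1}\varphi,\varphi)\asymp\|\varphi\|_{1/2}^2$.*

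*Proof.* We use a standard fact about uniquely solvable Douglis–Nirenberg elliptic boundary problems on smooth bounded domains ([13], [14, Chapter XX]). The map from boundary data to traces is classical pseudodifferential, and its principal symbol is given by the decaying solutions of the frozen problem in the tangent half-space.

Write this half-space as $y<0$. Let $k=|\xi|$, and let $x$ be the coordinate in the direction of $\xi$. The velocity components orthogonal to $\xi$ and $\mathbf n$ decouple, and their traction is $\alpha k$ times their trace. The other components and the pressure are
$$
(v_1,v_2)=(\psi_y,-\psi_x),\qquad \psi=(A+By)e^{ky+ikx},\qquad q=-2i\alpha kBe^{ky+ikx}.
$$
At $x=y=0$ we find $v_1=kA+B$, $v_2=-ikA$, and
$$
\begin{pmatrix}t_1\\t_2\end{pmatrix}=\alpha k\begin{pmatrix}2&-i(1-\theta)\\ i(1-\theta)&2\end{pmatrix}\begin{pmatrix}v_1\\v_2\end{pmatrix}.
$$
The matrix has determinant $3+\theta$. Solving for $v_2$ gives (6), so $K$ is elliptic.

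If $\mathbf v$ and $\tilde{\mathbf v}$ correspond to the tractions $\varphi\mathbf n$ and $\tilde\varphi\mathbf n$, then $(K\varphi,\tilde\varphi)=a(\mathbf v,\tilde{\mathbf v})$. Thus $K$ is symmetric. Moreover, $K\varphi=0$ holds exactly when $\mathbf v=0$, that is, when $\varphi=-q$ is constant. Ellipticity now gives the isomorphism. The trace theorem gives $(K\varphi,\varphi)\gtrsim\|K\varphi\|_{1/2}^2$, which is the lower bound in the last assertion. The upper bound follows from the continuity of $K^{-1}$. ∎

**Lemma 3.3.** *Both states exist, are unique and are smooth. They satisfy*
$$
K\rho=-\eta,\qquad J_1=-\tfrac12(\rho,\eta). \tag{7}
$$
*Each $J_j$ vanishes if and only if $\Omega$ is a solution.*

*Proof.* Lemma 3.1 provides $(\mathbf u_N,p_N)$, and $\eta$ has mean zero by the divergence theorem. Conditions (1) and (4) say that $(\mathbf w,p_D-p_N)$ solves (5) with $\mathbf t=\rho\mathbf n$, that $\mathbf w\cdot\mathbf n=-\eta$, and that $\rho$ has mean zero. Hence $\rho=-K^{-1}\eta$. Testing (5) with $\mathbf w$ gives the formula for $J_1$. By Lemma 3.2, each $J_j$ vanishes exactly when $\eta=0$. ∎

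## 4. Sensitivity with respect to the domain

Let $\mathcal T=\{\mathbf V\in C^3(\overline\Omega)^d:\mathbf V=0\text{ on }\Gamma_D\}$. For small $\mathbf V\in\mathcal T$ put $T=\mathrm{Id}+\mathbf V$. Quantities on $T(\Omega)$ are pulled back to $\Omega$ by composition with $T$. A dot denotes the derivative of a pulled-back quantity at $\mathbf V=0$.

### 4.1. Existence of shape derivatives

**Proposition 4.1.** *The pulled-back states in $H^2(\Omega)^d\times H^1(\Omega)$, the residuals $(\eta,\rho)\in H^{3/2}(\Gamma)\times H^{1/2}(\Gamma)$, and $J_1,J_2,J_3$ are $C^\infty$ functions of $\mathbf V$ near $0\in\mathcal T$.*

*Proof.* Pull back the operator of Lemma 3.1 with $k=2$. Its coefficients are built from $(DT)^{-1}$ and the transported normal, which are smooth functions of $\mathbf V$ with values in $C^2$. The operator is therefore invertible for small $\mathbf V$, and its inverse depends smoothly on $\mathbf V$. The force $\mathbf f\circ T\in L^2(\Omega)^d$ and the transported curvature, in $C^1(\Gamma)$, are also smooth in $\mathbf V$. This proves the claim for $(\mathbf u_N,p_N)$, for $\eta$, and for the pulled-back operator $K_{\mathbf V}:H^{1/2}\to H^{3/2}$.

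Let $\omega_{\mathbf V}$ be the surface Jacobian. Both $K_{\mathbf V}\rho$ and $\eta$ have mean zero on $T(\Gamma)$. The conditions determining $\rho$ are thus equivalent to
$$
K_{\mathbf V}\rho+\int_\Gamma\rho\,\omega_{\mathbf V}=-\eta .
$$
The operator on the left is invertible at $\mathbf V=0$ by Lemma 3.2. Hence $\rho$ is smooth in $\mathbf V$, and so are $(\mathbf u_D,p_D)$ and the functionals. ∎

For $\bullet\in\{N,D\}$ and $h\in C^\infty(\Gamma)$, define
$$
\begin{aligned}
B_\bullet h&=h\mathbf f+\operatorname{div}_\Gamma(h\sigma_\bullet)-(\sigma_\bullet\mathbf n\cdot\mathbf n)\nabla_\Gamma h+\gamma\big(\Delta_\Gamma h+|D_\Gamma\mathbf n|^2h\big)\mathbf n,\\
L_\bullet h&=\operatorname{div}_\Gamma(h\mathbf u_\bullet)-\mathcal NB_\bullet h .
\end{aligned} \tag{8}
$$

**Lemma 4.1.** *If $\mathbf V\in\mathcal T$ is smooth and $\mathbf V=h\mathbf n$ on $\Gamma$, then $\dot\eta=-L_Nh$ and $K\dot\rho=L_Dh$.*

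*Proof.* We use the classical formulas (see [7])
$$
\dot{\mathbf n}=-\nabla_\Gamma h,\qquad \dot\kappa=-\Delta_\Gamma h-|D_\Gamma\mathbf n|^2h,\qquad \dot\omega=\kappa h .
$$
For either state, $\mathbf u'=\dot{\mathbf u}-D\mathbf u\,\mathbf V$ and $p'=\dot p-\nabla p\cdot\mathbf V$ solve (1) with zero data. Differentiating the stress condition in (4) gives
$$
\sigma(\mathbf u_D',p_D')\mathbf n+h(\partial_{\mathbf n}\sigma_D)\mathbf n-\sigma_D\nabla_\Gamma h=(\dot\rho-\gamma\dot\kappa)\mathbf n-(\sigma_D\mathbf n\cdot\mathbf n)\nabla_\Gamma h .
$$
By (1), $(\partial_{\mathbf n}\sigma_D)\mathbf n=-\mathbf f-\operatorname{div}_\Gamma\sigma_D$. The traction of $(\mathbf u'_D,p_D')$ is therefore $B_Dh+\dot\rho\,\mathbf n$. In the same way, the traction of $(\mathbf u'_N,p_N')$ is $B_Nh$. For either state, incompressibility gives
$$
(\mathbf u\cdot\mathbf n)^{\textstyle\cdot}=\mathbf u'\cdot\mathbf n+h\,D\mathbf u\,\mathbf n\cdot\mathbf n-\mathbf u\cdot\nabla_\Gamma h=\mathbf u'\cdot\mathbf n-\operatorname{div}_\Gamma(h\mathbf u).
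$$
The left side is $\dot\eta$ for $\mathbf u_N$ and zero for $\mathbf u_D$. ∎

### 4.2. Shape derivatives of cost functionals

At a solution the two states coincide. We then drop the subscripts and write $L=L_N=L_D$. Since $\mathbf u$ is tangential, $Lh$ has mean zero.

**Theorem 4.1.** *Let $\mathbf V\in\mathcal T$ be smooth, and let $h=\mathbf V\cdot\mathbf n|_\Gamma$. Then*
$$
\begin{aligned}
dJ_1(\Omega)[\mathbf V]&=\tfrac12(\rho,\ L_Nh+L_Dh-\kappa\eta h),\\
dJ_2(\Omega)[\mathbf V]&=-(\eta,L_Nh)+\tfrac12(\kappa\eta^2,h),\\
dJ_3(\Omega)[\mathbf V]&=(K^{-1}\rho,L_Dh)+\tfrac12(\kappa\rho^2,h).
\end{aligned}
$$
*If $\Omega$ is a solution, then $d^2J_j(\Omega)[\mathbf V,\mathbf V]=Q_j(h)$, where*
$$
Q_1(h)=(K^{-1}Lh,Lh),\qquad Q_2(h)=\|Lh\|^2,\qquad Q_3(h)=\|K^{-1}Lh\|^2 .
$$
*In particular,*
$$
Q_j(h)\asymp\|Lh\|_{s_j}^2,\qquad (s_1,s_2,s_3)=(\tfrac12,0,1). \tag{9}
$$

*Proof.* If $\mathbf V$ is tangent to $\Gamma$, its flow preserves $\Omega$. Then $dJ_j[\mathbf V]=0$, and at a solution $\dot\eta=\dot\rho=0$. By linearity, first derivatives may be computed with $\mathbf V=h\mathbf n$ on $\Gamma$. The gradient formulas follow from the product rule, (7), Lemma 4.1, and the identities
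$$
(\dot\rho,\eta)=-(K\dot\rho,\rho),\qquad (\rho,\dot\rho)=(K^{-1}\rho,K\dot\rho).
$$
At a solution $\eta=\rho=0$. The three second derivatives are thus $-(\dot\rho,\dot\eta)$, $\|\dot\eta\|^2$ and $\|\dot\rho\|^2$. Differentiating $\int_\Gamma\rho\,\omega_{\mathbf V}=0$ shows that $\dot\rho$ has mean zero, so $\dot\rho=K^{-1}Lh$. Finally, (9) follows from Lemma 3.2. ∎

## 5. Coercivity of the shape Hessians

From now on $\Omega$ is a solution, and $h$ is real and smooth unless stated otherwise. Since $L\in\Psi^1$, we have $Q_j(h)\lesssim\|h\|_{s_j+1}^2$. Following [8, 9, 10], we ask whether $Q_j$ is coercive in the same norm. We allow a finite-dimensional kernel, because (1)–(2) does not prescribe the volume and solutions may come in families.

**Definition 5.1.** *The form $Q_j$ is $H^r$-coercive if*
$$
\|h\|_r^2\lesssim Q_j(h)+\|h\|_{r-1}^2\qquad\text{for all }h\in C^\infty(\Gamma).
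$$
*The functional $J_j$ is algebraically well-posed at $\Omega$ if $Q_j$ is $H^{s_j+1}$-coercive. Its loss $\ell_j$ is the infimum of the $\ell\ge0$ for which $Q_j$ is $H^{s_j+1-\ell}$-coercive.*

### 5.1. Surface tension and higher dimensions

**Theorem 5.1.** *If $\gamma>0$, all three functionals are algebraically well-posed. If $\gamma=0$ and $d\ge3$, then $\ell_j\ge1$ for $j=1,2,3$.*

*Proof.* By (6) and (8), the principal symbol of $L$ is
$$
i\,\mathbf u\cdot\xi+\frac{2\gamma|\xi|}{(3+\theta)\alpha}.
$$
For $\gamma>0$ it is elliptic, and the claim follows from (9).

For $\gamma=0$ we have $L-\mathbf u\cdot\nabla_\Gamma\in\Psi^0$. Let $d\ge3$. On some open subset of $\Gamma$ there is a coordinate function $\phi$ with $\mathbf u\cdot\nabla_\Gamma\phi=0$. Indeed, we can straighten $\mathbf u$ near a point where it is nonzero, and any coordinate will do if there is no such point. Let $\chi\neq0$ be a cutoff in this set, and put $h_\lambda=\chi\cos(\lambda\phi)$. As $\lambda\to\infty$, we have $\|h_\lambda\|_r\asymp\lambda^r$ for every $r$, while $\|Lh_\lambda\|_{s_j}\lesssim\lambda^{s_j}$. Thus $H^r$-coercivity forces $r\le s_j$. ∎

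The symbol also shows that the continuity order $s_j+1$ cannot be lowered, unless $\gamma=0$ and $\mathbf u$ vanishes identically on $\Gamma$.

### 5.2. Planar flows without surface tension

For the rest of the paper, $d=2$ and $\gamma=0$. Let $x$ be arc length on $\Gamma$ and $\boldsymbol\tau$ the unit tangent. A prime now denotes $d/dx$, so that $\boldsymbol\tau'=-\kappa\mathbf n$. Write $\mathbf u=U\boldsymbol\tau$ on $\Gamma$, and set
$$
c=\frac{1+2\theta}{3},\qquad b=\frac{(1-\theta)\,\mathbf f\cdot\boldsymbol\tau+2i\,\mathbf f\cdot\mathbf n}{(3+\theta)\alpha},
$$
$$
\mathcal E_s(h)=\|Uh\|_{s+1}+\|U'h\|_s+\|h\|_{s-1}.
$$
A zero of $U$ is *simple* if $U'\ne0$ there, *double* if $U'=0\ne U''$, and *of higher order* otherwise.

**Definition 5.2.** *A real number $s$ is resonant if, at some double zero of $U$, the polynomial*
$$
P(\zeta)=\tfrac12U''\,\zeta(\zeta+2c-1)-b
$$
*has a root with $\operatorname{Re}\zeta=s-\frac12$.*

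Double zeros are isolated, so there are at most countably many resonant numbers.

The principal symbol of $L$ vanishes at the zeros of $U$. We therefore need the lower-order terms.

**Lemma 5.1.** *There are $R_{-1}\in\Psi^{-1}$ and $R_0\in\Psi^0$, the latter with purely imaginary principal symbol, such that*
$$
Lh=Uh'+cU'h-\mathcal N(h\mathbf f)+R_0(Uh)+R_{-1}(U'h). \tag{10}
$$
*For $\xi>0$, the principal symbol of $h\mapsto\mathcal N(h\mathbf f)$ is $b/(i\xi)$. Moreover, $\|Lh\|_s\lesssim\mathcal E_s(h)$ for every $s$.*

*Proof.* On $\Gamma$ we have $D\mathbf u\,\boldsymbol\tau=U'\boldsymbol\tau-\kappa U\mathbf n$ and $D\mathbf u\,\mathbf n\cdot\mathbf n=-U'$. The condition $\sigma\mathbf n=0$ is therefore equivalent to
$$
p=-\alpha(1+\theta)U',\qquad D\mathbf u\,\mathbf n\cdot\boldsymbol\tau=\theta\kappa U. \tag{11}
$$
It follows that $\sigma\boldsymbol\tau=2\alpha(1+\theta)U'\boldsymbol\tau-\alpha(1-\theta^2)\kappa U\mathbf n$. Since $\sigma\mathbf n=0$, we also have $\operatorname{div}_\Gamma(h\sigma)=(h\sigma\boldsymbol\tau)'$. Hence
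$$
Lh=(Uh)'-\mathcal N(h\mathbf f)-S(U'h)+R_0(Uh),
$$
where
$$
S\varphi=2\alpha(1+\theta)\,\mathcal N\big((\varphi\boldsymbol\tau)'\big),\qquad R_0\varphi=\alpha(1-\theta^2)\,\mathcal N\big((\kappa\varphi\mathbf n)'\big).
$$
By (6), $S$ has the constant principal symbol $2(1-\theta^2)/(3+\theta)=1-c$, and $R_0$ has principal symbol $i(1-c)\kappa\operatorname{sgn}\xi$. This gives (10) with $R_{-1}=1-c-S$. The remaining assertions follow from (6), (10) and $Uh'=(Uh)'-U'h$. ∎

Next we reduce $L$ to a differential operator. On the circle $\Gamma$, let $\Lambda^t\in\Psi^t$ be the Fourier multiplier equal to $\xi^t$ for $\xi>0$ and to $0$ for $\xi\le0$. Then $\partial_x\Lambda^t=i\Lambda^{t+1}$. For real $\varphi$,
$$
\|\varphi\|_{r+t}\asymp\|\Lambda^t\varphi\|_r+\Big|\int_\Gamma\varphi\Big|. \tag{12}
$$
For multiplication by a smooth function $F$, the composition formula reads
$$
\Lambda^tF=F\Lambda^t-itF'\Lambda^{t-1}-\tfrac12t(t-1)F''\Lambda^{t-2}\pmod{\Psi^{t-3}}. \tag{13}
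$$
Given $s\in\mathbb R$, put
$$
Mw=Uw''+(s+c)U'w'+\beta w,\qquad \beta=\tfrac12s(s+2c-1)U''-b,\qquad \mu=s+c-\tfrac12 .
$$

**Lemma 5.2.** *Let $w=\Lambda^{s-1}h$. Then*
$$
\mathcal E_{s-1+t}(h)\asymp\mathcal E_t(w)+\Big|\int_\Gamma h\Big|\qquad(t=0,1), \tag{14}
$$
$$
\|i\Lambda^sLh-Mw\|\lesssim\mathcal E_{s-1}(h). \tag{15}
$$

*Proof.* By (12), $\|h\|_{s+t-2}\asymp\|w\|_{t-1}+|\int h|$. This quantity also bounds $|\int Uh|$ and $|\int U'h|$. By (13),
$$
\begin{aligned}
\|\Lambda^{s-1}(U'h)-U'w\|_t&\lesssim\|h\|_{s+t-2},\\
\|\Lambda^{s-1}(Uh)-Uw\|_{t+1}&\lesssim\|U'h\|_{s+t-1}+\|h\|_{s+t-2}.
\end{aligned}
$$
In the second line we used $[U',\Lambda^{s-2}]\in\Psi^{s-3}$. Applying (12) first to $U'h$ and then to $Uh$ gives both inequalities in (14).

Up to errors whose $L^2$ norm is $\lesssim\|h\|_{s-2}$, formula (13) and Lemma 5.1 give
$$
\begin{aligned}
i\Lambda^s(Uh')&=Uw''+sU'w'+\tfrac12s(s-1)U''w,\\
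i\Lambda^s(U'h)&=U'w'+sU''w,\\
i\Lambda^s\mathcal N(h\mathbf f)&=bw .
\end{aligned}
$$
The last two terms of (10) contribute at most $C(\|Uh\|_s+\|U'h\|_{s-1})$. This proves (15). ∎

The leading coefficient of $M$ may change sign, as in the thin film operator studied in [6], and here it may also vanish to any order. The next lemma is the central estimate. At double zeros we use the Mellin method of Kondrat'ev [16].

**Lemma 5.3.** *Suppose that $s$ is not resonant and that $\mathbf f\cdot\mathbf n\ne0$ at each zero of higher order. Suppose also that either $\mu>0$, or $\mu<0$ and $U$ has finitely many simple zeros. Then*
$$
\mathcal E_1(w)\lesssim\|Mw\|+\mathcal E_0(w)\qquad\text{for all }w\in C^\infty(\Gamma;\mathbb C).
$$

*Proof.* Put $w_1=U'w'$ and $e=\|w_1\|+\|w\|$. We have
$$
Mw=(Uw')'+(\mu-\tfrac12)w_1+\beta w. \tag{16}
$$
Since $(Uw)''=(Uw')'+w_1+U''w$, it follows that $\mathcal E_1(w)\lesssim\|Mw\|+e$. It remains to show that
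$$
e\lesssim\|Mw\|+\mathcal E_0(w). \tag{17}
$$
For a smooth cutoff $\chi$,
$$
[M,\chi]w=2\chi'(Uw)'+\chi''Uw+(s+c-2)\chi'U'w .
$$
Thus $\|[M,\chi]w\|+\mathcal E_0(\chi w)\lesssim\mathcal E_0(w)$. By compactness and a partition of unity, it suffices to prove (17) for $w$ supported near an arbitrary point. We take this point to be $x=0$, and the support to lie in $I=(-\delta,\delta)$ with $\delta$ small. The constants below do not depend on $\delta$.

We need two integrations by parts. The first is
$$
\operatorname{Re}(Mw-\beta w,\,w_1)=\mu\|w_1\|^2-\tfrac12\int UU''|w'|^2 . \tag{18}
$$
For the second, note that $|U|w'$ is Lipschitz and that $|(|U|w')'|=|(Uw')'|$ almost everywhere. Hence, by (16),
$$
\int|U||w'|^2=-\int(|U|w')'\,\overline w\le\|(Uw')'\|\,\|w\|\lesssim(\|Mw\|+e)\,e. \tag{19}
$$

*Case 1: $U(0)\ne0$.* Then $e\lesssim\|w\|_1\lesssim\|Uw\|_1\le\mathcal E_0(w)$.

*Case 2: a simple zero.* On $I$, $|U'|$ is bounded below and $|U|\lesssim\delta$. Poincaré's inequality gives $\|w\|\lesssim\delta\|w_1\|$. By (18),
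$$
|\mu|\,\|w_1\|^2\le\|Mw\|\,\|w_1\|+C\delta\|w_1\|^2 .
$$
As $\mu\ne0$, we obtain $e\lesssim\|Mw\|$.

*Case 3: a double zero.* Replace the coefficients of $M$ by their leading Taylor terms. The result is
$$
M_0=\tfrac12U''(0)\big(x^2\partial_x^2+2(s+c)x\partial_x\big)+\beta(0)=P(x\partial_x+s). \tag{20}
$$
On each half-line, the $L^2$ isometry $w\mapsto e^{y/2}w(\pm e^y)$ turns $w$ into a Schwartz function of $y$, and $x\partial_x$ into $\partial_y-\frac12$. Nonresonance gives $|P(s-\frac12+it)|\gtrsim1+t^2$ for real $t$. By Plancherel's theorem,
$$
\|x^2w''\|+\|xw'\|+\|w\|\lesssim\|M_0w\| .
$$
The norm $\|(M-M_0)w\|$ is at most $C\delta$ times the left side, and can be absorbed. Hence $e\lesssim\|Mw\|$.

*Case 4: a zero of higher order.* Write $\beta(0)=-b(0)=\beta_1+i\beta_2$. By hypothesis $\beta_2\ne0$. Put $w_0=i\beta_2w$, so that $e\asymp\|w_0\|+\|w_1\|$, and let
$$
\mathcal R=\|Mw\|\,e+\delta e^2 .
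$$
On $I$ we have $|U''|+|\beta-\beta(0)|\lesssim\delta$. Moreover, $\operatorname{Re}(w,w_1)=-\frac12\int U''|w|^2$. Therefore (18) and (19) give
$$
\mu\|w_1\|^2+\operatorname{Re}(w_0,w_1)=O(\mathcal R). \tag{21}
$$
Now pair (16) with $w_0$ and take real parts. The number $((Uw')'+\beta_1w,\,w)$ is real, so these two terms drop out. We obtain
$$
(\mu-\tfrac12)\operatorname{Re}(w_0,w_1)+\|w_0\|^2=O(\mathcal R). \tag{22}
$$
If $\mu>0$, add $\mu+\frac12$ times (21) to (22). This gives
$$
\|w_0+\mu w_1\|^2+\tfrac\mu2\|w_1\|^2=O(\mathcal R),
$$
and hence $e^2\lesssim\mathcal R$.

If $\mu<0$, we use Glaeser's argument [11]. Take $\delta$ so small that $(-2\delta,2\delta)$ contains no simple zero. On this interval $|U''|\le A\delta$, with $A>0$ independent of $\delta$. Since $U'$ vanishes at every zero of $U$ there, $F=|U|$ is $C^1$ and $F'$ has Lipschitz constant at most $A\delta$. For $x\in I$, the number $t=-F'(x)/(A\delta)$ satisfies $|t|\le\delta$. Consequently
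$$
0\le F(x+t)\le F(x)-\frac{F'(x)^2}{2A\delta}.
$$
Thus $U'^2\le2A\delta|U|$ on $I$, and (19) gives $\|w_1\|^2\lesssim\mathcal R$. Then (22) and Young's inequality give $\|w_0\|^2\lesssim\mathcal R$.

For either sign of $\mu$ we have $e^2\lesssim\|Mw\|e+\delta e^2$. For small $\delta$ this implies $e\lesssim\|Mw\|$. ∎

**Proposition 5.1.** *Under the hypotheses of Lemma 5.3,*
$$
\mathcal E_s(h)\asymp\|Lh\|_s+\|h\|_{s-2}. \tag{23}
$$

*Proof.* Lemmas 5.2 and 5.3 give $\mathcal E_s(h)\lesssim\|Lh\|_s+\mathcal E_{s-1}(h)$. Interpolation, applied to $Uh$ and $U'h$, gives $\mathcal E_{s-1}(h)\le\varepsilon\mathcal E_s(h)+C_\varepsilon\|h\|_{s-2}$ for every $\varepsilon>0$. We absorb the first term. The reverse inequality is contained in Lemma 5.1. ∎

The next lemma gives the matching obstructions. It needs no hypothesis on $\mathbf f$.

**Lemma 5.4.** *If $U$ has a zero, then $\ell_j\ge1$. If it has a zero that is not simple, then $\ell_j\ge2$. If $s_j$ is resonant, then $Q_j$ is not $H^{s_j-1}$-coercive.*

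*Proof.* Let $s=s_j$, and suppose that $U=O(|x|^k)$ at $x=0$, with $k\in\{1,2\}$. Choose $W\ne0$ with $\widehat W\in C_c^\infty(0,\infty)$. Let $w_\varepsilon$ be the periodization of $\varepsilon^{-1/2}W(x/\varepsilon)$. By Poisson's formula, its frequencies are positive and comparable to $1/\varepsilon$. On the period centered at $0$, it differs from $\varepsilon^{-1/2}W(x/\varepsilon)$ by $O(\varepsilon^\infty)$, together with all derivatives.

The function $h_\varepsilon=2\operatorname{Re}\Lambda^{1-s}w_\varepsilon$ has mean zero, and $\Lambda^{s-1}h_\varepsilon=w_\varepsilon$. Scaling gives
$$
\|h_\varepsilon\|_r\asymp\varepsilon^{s-1-r}\quad(r\in\mathbb R),\qquad \mathcal E_t(w_\varepsilon)\lesssim\varepsilon^{k-1-t}\quad(t=0,1).
$$
By Lemma 5.1 and (14), $\|Lh_\varepsilon\|_s\lesssim\varepsilon^{k-2}$. Thus $H^r$-coercivity forces $r\le s+1-k$. This proves the first two claims.

Now let $0$ be any double zero, and suppose that $Q_j$ is $H^{s-1}$-coercive. Since $Lh_\varepsilon$ is real and has mean zero, (9), (12), (14) and (15) give
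$$
\|w_\varepsilon\|\le C\big(\|Mw_\varepsilon\|+\mathcal E_0(w_\varepsilon)\big),
$$
with $C$ independent of $W$ and $\varepsilon$. Letting $\varepsilon\to0$ yields $\|W\|_{L^2(\mathbb R)}\le C\|M_0W\|_{L^2(\mathbb R)}$, with $M_0$ as in (20).

Write $\widehat W(\xi)=\xi^{-1/2}Y(-\log\xi)$, where $Y\in C_c^\infty(\mathbb R)$ is arbitrary. The map $W\mapsto Y$ is a constant multiple of an isometry, and it turns $x\partial_x$ into $\partial_y-\frac12$. Hence
$$
\|Y\|_{L^2(\mathbb R)}\le C\|P(\partial_y+s-\tfrac12)Y\|_{L^2(\mathbb R)} .
$$
Take $Y=e^{ity}\chi(y/\lambda)$ with a fixed cutoff $\chi$, and let $\lambda\to\infty$. We find $P(s-\frac12+it)\ne0$ for every real $t$. So $s$ is not resonant. ∎

For $s=s_1,s_2,s_3$, the values of $\mu$ are $\frac13,-\frac16,\frac56$ if $\theta=0$, and $1,\frac12,\frac32$ if $\theta=1$. Only the pair $(j,\theta)=(2,0)$ gives a negative value. This explains the following assumptions, which hold automatically if $U$ has no zero of higher order.

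**(A1)** $\mathbf f\cdot\mathbf n\ne0$ at every zero of $U$ of higher order.

**(A2)** If $(j,\theta)=(2,0)$, then $U$ has finitely many simple zeros.

**Theorem 5.2.** *Let $d=2$, $\gamma=0$ and $j\in\{1,2,3\}$, and assume (A1) and (A2). The following statements are equivalent.*

(a) *The number $s_j$ is not resonant.*

(b) *For all $h\in C^\infty(\Gamma)$,*
$$
Q_j(h)+\|h\|_{s_j-2}^2\asymp\|Uh\|_{s_j+1}^2+\|U'h\|_{s_j}^2+\|h\|_{s_j-1}^2 .
$$

(c) *The form $Q_j$ is $H^{s_j-1}$-coercive.*

*Proof.* Proposition 5.1 and (9) show that (a) implies (b). Clearly (b) implies (c). By Lemma 5.4, (c) implies (a). ∎

**Theorem 5.3.** *Let $d=2$, $\gamma=0$ and $j\in\{1,2,3\}$.*

(i) *If $U$ has no zero, then $J_j$ is algebraically well-posed.*

(ii) *If $U$ has zeros and all are simple, then $\ell_j=1$, and $Q_j$ is $H^{s_j}$-coercive.*

(iii) *If $U$ has a zero that is not simple, then $\ell_j\ge2$. Under (A1) and (A2), $\ell_j=2$.*

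*Proof.* In cases (i) and (ii), Theorem 5.2(b) applies. In case (i), $\mathcal E_s(h)\asymp\|h\|_{s+1}$. In case (ii), the identity
$$
h=\frac{U\,(Uh)+U'\,(U'h)}{U^2+U'^2}
$$
gives $\|h\|_s\lesssim\mathcal E_s(h)$.

In case (iii), assume (A1) and (A2). Choose a nonresonant $s<s_j$ so close to $s_j$ that $\mu$ keeps its sign. By (23), $\|h\|_{s-1}\lesssim\|Lh\|_{s_j}+\|h\|_{s-2}$. Such $s$ exist arbitrarily close to $s_j$, so $\ell_j\le2$. All the lower bounds come from Lemma 5.4. ∎

Theorems 5.1 and 5.3 give the following criterion, which needs neither (A1) nor (A2).

**Corollary 5.1.** *Let $d\geq2$ and $\gamma\geq0$. At a smooth solution, each $J_j$ is algebraically well-posed if and only if $\gamma>0$, or $d=2$ and $\mathbf u$ has no zero on $\Gamma$.*

### 5.3. Strict coercivity

Let $X$ be the space of smooth functions of mean zero on $\Gamma$. These displacements preserve volume to first order. We ask whether the lower-order term in Theorem 5.2(b) can be dropped on $X$. The answer depends on the sign of $\mu$, which acts like the regularity threshold at radial points in microlocal analysis [20].

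**Theorem 5.4.** *Let $d=2$ and $\gamma=0$. Suppose that $U$ has exactly $m\ge1$ zeros, all simple.*

(i) *If $(j,\theta)\ne(2,0)$ and $L$ is injective on $X$, then $Q_j(h)\asymp\mathcal E_{s_j}(h)^2$ on $X$.*

(ii) *If $\theta=0$, there is a space of mean-zero functions in $L^2(\Gamma)$, of dimension at least $m$, each of which is the $L^2$ limit of a sequence $h_k\in X$ with $Q_2(h_k)\to0$. In particular, there is no $r\in\mathbb R$ such that $Q_2(h)\gtrsim\|h\|_r^2$ on $X$.*

*Proof.* Let $s\ge0$ and $\mu\ne0$. Equip $\mathcal D^s=\{h\in H^s:Uh\in H^{s+1}\}$ with the norm $\mathcal E_s$. This norm is equivalent to the graph norm of $U\partial_x$ in $H^s$, so smooth functions are dense by Friedrichs' lemma. By (23), $L:\mathcal D^s\to H^s$ has finite-dimensional kernel and closed range.

Put $L_0=U\partial_x+cU'$. By (10), $L-L_0$ maps $\mathcal D^s$ boundedly into $H^{s+1}$, hence compactly into $H^s$. So $L_0$ also has closed range, and it has the same index as $L$.

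Let $I_1,\dots,I_m$ be the arcs between the zeros. The kernel of $L_0$ lies in the span of the functions $|U|^{-c}\mathbf 1_{I_l}$. The annihilator of its range consists of the $\varphi\in H^{-s}$ with $(U\varphi)'=cU'\varphi$. The functions $|U|^{c-1}\mathbf 1_{I_l}$ solve this equation, and they span all its distributional solutions. To see this, subtract a combination of them to obtain a solution supported at the zeros. A highest-order term $\delta_{x_0}^{(k)}$ in that solution would leave the nonzero term $-(k+c)U'(x_0)\delta_{x_0}^{(k)}$ in the equation.

There are three cases.

- Let $c=1$. No nonzero combination of the $|U|^{-1}\mathbf 1_{I_l}$ is in $L^2$, while all $\mathbf 1_{I_l}$ are. The index is $-m$ for all $s\ge0$.
- Let $c=\frac13$ and $s\ge\frac12$. No nonzero combination of the $|U|^{-1/3}\mathbf 1_{I_l}$ is in $L^3\supset H^{1/2}$. All $|U|^{-2/3}\mathbf 1_{I_l}$ are in $L^{4/3}\subset H^{-1/2}$. The index is $-m$.
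- Let $c=\frac13$ and $s=0$. All $|U|^{-1/3}\mathbf 1_{I_l}$ belong to $\mathcal D^0$ and to the kernel of $L_0$. No nonzero combination of the $|U|^{-2/3}\mathbf 1_{I_l}$ is in $L^2$. The index is $m$.

In case (i), the index of $L$ is constant for $s\ge s_j$. As $s$ increases, the kernel can only shrink and the annihilator of the range can only grow. Both are therefore constant, and the kernel consists of smooth functions. Thus $L$ is injective on the mean-zero subspace of $\mathcal D^{s_j}$. It has closed range there, so it is bounded below. Now apply (9).

In case (ii), the constants annihilate the range of $L$. The kernel in $\mathcal D^0$ thus has dimension at least $m+1$, and its mean-zero part has dimension at least $m$. Each element of that part is a limit in $\mathcal D^0$ of functions $h_k\in X$, and then $Q_2(h_k)=\|Lh_k\|^2\to0$. If the limit is nonzero, $h_k$ does not tend to zero in any Sobolev norm. ∎

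Strict coercivity passes to the functional itself by an interpolation argument of the kind used in [19]. Let $\Omega_h$ be the domain whose free surface is $\Gamma$ displaced by $h\mathbf n$.

**Corollary 5.2.** *Let $d=2$ and $\gamma=0$. If $Q_j\asymp\mathcal E_{s_j}^2$ on $X$, then $J_j(\Omega_h)\asymp\mathcal E_{s_j}(h)^2$ for all $h\in X$ with $\|h\|_{14}$ sufficiently small.*

*Proof.* Extend $h\mathbf n$ to a smooth $\mathbf V\in\mathcal T$ with $\|\mathbf V\|_{C^3}\lesssim\|h\|_4$. Proposition 4.1, Taylor's formula and interpolation give
$$
|J_j(\Omega_h)-\tfrac12Q_j(h)|\lesssim\|h\|_4^3\lesssim\|h\|_{-1}^2\|h\|_{14}\lesssim\mathcal E_{s_j}(h)^2\|h\|_{14}. \qquad ∎
$$

## 6. Examples

Let $\Omega=\{R_*<|\mathbf x|<R\}\subset\mathbb R^2$, with the outer circle as free surface. Take $\gamma=0$ and $\mathbf g=0$. The operator $K$ commutes with rotations. By Lemma 3.2, it is a Fourier multiplier that is positive and comparable to $1/|\xi|$ for $\xi\ne0$.

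**6.1. Example 1: a fluid at rest.** Let $\mathbf f=-G\mathbf x$ with $G>0$. The first test problem of [15] has $G=10$ and $R_*=0.4$. The annulus is a solution, with $\mathbf u=0$ and $p=\frac G2(R^2-|\mathbf x|^2)$. Since $\sigma=0$ on $\Gamma$, formula (8) gives $L=GR\,K$. For $h\in X$ we obtain
$$
Q_1(h)=(GR)^2(Kh,h),\qquad Q_2(h)=(GR)^2\|Kh\|^2,\qquad Q_3(h)=(GR)^2\|h\|^2 .
$$
Thus $Q_j\asymp\|\cdot\|_{s_j-1}^2$ on $X$. All three losses equal two, and Corollary 5.2 applies.

On mean-zero trigonometric polynomials of degree at most $k$, the condition numbers of $Q_1,Q_2,Q_3$ relative to $L^2$ are of order $k$, $k^2$ and $1$. With the pressure normalized as in (4), $J_3$ is therefore the best conditioned of the three in this sense, although it was the one suspected of ill-posedness in [15].

**6.2. Example 2: arbitrary surface velocity.** Let $U\in C^\infty(\Gamma)$ be given, with $\Gamma$ oriented counterclockwise. Choose a smooth stream function $\psi$ that vanishes near $\Gamma_D$ and satisfies
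$$
\psi=0,\qquad \partial_r\psi=U,\qquad \partial_r^2\psi=\theta U/R\qquad\text{on }\Gamma .
$$
Choose a smooth $p_0$ equal to $-\alpha(1+\theta)U'$ on $\Gamma$. For $G\in\mathbb R$, set
$$
\mathbf u=(-\partial_2\psi,\partial_1\psi),\qquad p=p_0+\tfrac G2(R^2-|\mathbf x|^2),\qquad \mathbf f=-\operatorname{div}\sigma(\mathbf u,p).
$$
By (11), the annulus is a solution with surface velocity $U$. For large $G$ we have $\mathbf f\cdot\mathbf n<0$ on $\Gamma$, so (A1) holds. Every case of Theorem 5.3 therefore occurs.

Resonance occurs as well. For $\theta=1$, the number $s_3=1$ is resonant exactly when $|\mathbf f\cdot\mathbf n|=\sqrt3\,\alpha|U''|$ at some double zero. If $U$ has a double zero, a suitable $G$ achieves this.

Finally, $L$ is injective on $X$ for large $G$. Indeed, $L=\tilde L+GR\,K$, where $\tilde L$ does not depend on $G$. Let $h\in X$, $s=\frac12-c$ and $v=\Lambda^sh$. By (10) and (13),
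$$
\Lambda^s\tilde Lh=Uv'+\tfrac12U'v+R_0(Uv)+Ah,\qquad A\in\Psi^{s-1}.
$$
The operator $U\partial_x+\frac12U'$ is skew-symmetric. The symmetric part of $R_0U$ lies in $\Psi^{-1}$, because its principal symbol is imaginary. Since $\|h\|_{s-1/2}\asymp\|v\|_{-1/2}$, we obtain
$$
\operatorname{Re}(\Lambda^sLh,v)\ge(c_0G-C)\|v\|_{-1/2}^2\qquad(G>0),
$$
with $c_0>0$ and $C$ independent of $G$. This proves the injectivity.

Now take $\theta=0$, $U=\sin(x/R)$ and $G$ large. By Theorem 5.4, $Q_1$ and $Q_3$ are strictly coercive on $X$, in $H^{1/2}$ and $H^1$ respectively. The form $Q_2$ is positive on $X\setminus\{0\}$, but it dominates no Sobolev norm there.

## Conclusions

For smooth free surfaces that do not meet the fixed boundary, we extended the first-order results of [15] to every dimension and to surface tension. We also determined exactly when the three formulations are algebraically well-posed. For planar flow without surface tension, and under (A1) and (A2), the loss of derivatives is zero, one or two according to the stagnation points. When stagnation points exist and all are simple, Theorem 5.4 gives a reason to prefer $J_1$ or $J_3$ to $J_2$ in the model of [15].

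We have not determined the exact loss when (A1) or (A2) fails, or when $d\ge3$ and $\gamma=0$. Free surfaces with contact points, as in the second test problem of [15], are not covered.
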